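# Window and Probe: Certifying Monte Carlo Variational Objectives without Posterior Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte Carlo variational objective, together with a coupling, gives an approximate posterior whose error is at most the gap between the objective and the log-likelihood. That gap is unknown. We show that for log-concave posteriors on $\mathbb R^d$, accuracy can be verified without posterior samples and without knowing any curvature, scale or mixing constant.

First, for differentiable objectives, the squared Hellinger error is at most $O(\log d)$ times a quantity that has an unbiased estimate from three runs. The best possible factor is the squared Kannan–Lovász–Simonovits constant, up to a universal multiple. Second, for any objective that can be run in reverse, we give a procedure that, with high probability, either abstains or returns the log-likelihood to within $\varepsilon$. It accepts every sufficiently tight objective after $O(d\sqrt{\log d}/\varepsilon^2)$ calls, and $\Omega(d)$ calls are necessary.

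## 1 Introduction

Variational inference (VI) fits an approximation to a posterior $p(z|x)$ by maximizing a lower bound on $\log p(x)$. Every positive unbiased estimator $R$ of $p(x)$ supplies such a bound, namely $\mathbb E\log R$. Domke and Sheldon [1] showed that if the estimator has a valid *coupling*, a rule for returning a sample $z$ along with $R$, then the law $Q$ of that sample satisfies

$$\mathrm{KL}[Q\,\|\,p(\cdot|x)]\le \Delta:=\log p(x)-\mathbb E\log R. \tag{1}$$

This applies to importance weighting [2, 3], antithetic and stratified sampling, annealing, and sequential Monte Carlo (SMC). However, the right side contains $\log p(x)$. A user can tell which of two objectives is tighter, but not whether either is tight.

This paper asks: *can the accuracy of an arbitrary Monte Carlo objective be verified by running it?*

Earlier answers need additional information. Bidirectional Monte Carlo [4] and AIDE [5] need an exact posterior sample or a trusted sampler. Diagnostics based on importance weights [7, 8, 9] can look perfect when part of the posterior has never been visited. Bounds based on Fisher or Stein discrepancies [10, 11, 14] need a constant describing the target's geometry, such as a strong convexity or Poincaré constant.

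Some shape assumption is unavoidable, since a distant mode can hide from any finite experiment. We assume only that the posterior is log-concave. It may be nonsmooth, constrained and arbitrarily ill-conditioned, and $Q$ may have any shape. We prove three results.

- **An observable error bound** (Theorem 2). The posterior error is controlled by the sensitivity of $\log R$ to the returned sample, measured in the covariance of $Q$ itself. For importance weighting with $M$ samples, this bound can be of order $M^{-2}$ where (1) is of order $M^{-1}$.
- **A finite-sample certificate** (Theorem 3). A procedure using forward runs, reverse runs and density evaluations either abstains or determines $\log p(x)$. It needs no differentiability. For sufficiently tight objectives its cost is nearly linear in $d$. The general log-concave integration algorithms we know of have cost bounds at least cubic in $d$ [21].
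- **A lower bound** (Theorem 4). Every such procedure needs $\Omega(d)$ calls, even when $\Delta=0$.

The positive results share two steps. The "window" step finds a convex region on which the unknown posterior is no wider than $Q$. The "probe" step shows that an inaccurate $Q$ must be sensitive to small perturbations inside that region.

## 2 Setup and Motivation

Fix the data, and write $f(z)=p(z,x)$, $Z=p(x)$ and $\pi=f/Z$. A **forward run** returns a pair $(R,z)$ with $R>0$. Following [1], the estimator-coupling pair is *valid* if

$$\mathbb E[R\,1\{z\in B\}]=\int_B f\qquad\text{for every measurable }B.$$

Reweighting the law of a run by $R/Z$ gives the extended target $P^{\rm MC}$ of [1], under which $z\sim\pi$. A **reverse run** at a point $z$ returns a value $R^{\leftarrow}(z)$ drawn from the conditional law of $R$ given $z$ under $P^{\rm MC}$. Equivalently, for all $\phi\ge0$,

$$\mathbb E[R\,\phi(R,z)]=\int f(z)\,\mathbb E\,\phi(R^{\leftarrow}(z),z)\,dz. \tag{2}$$

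Reverse runs are standard [4, 5, 6]:

- For ordinary VI with density $q$, return $f(z)/q(z)$.
- For importance weighting, add $M-1$ fresh samples to $z$.
- For annealing, simulate the chain backward from $z$.
- For SMC, use conditional SMC.

### 2.1 Example

Let $f_0$ be the indicator of $[0,1]^d$. Let $f_i$ be the indicator of the same box with its $i$th side extended to $[0,10]$. For any of these targets $f$ and a small $\eta>0$, consider the following run.

- With probability $1-\eta$, draw $z$ uniformly from the unit cube and return $R=1$.
- Otherwise, draw $z$ with density proportional to $f-(1-\eta)f_0$ and return $R=(Z-1+\eta)/\eta$.

This pair is valid. For $f_0$ it is exact. For $f_i$ it misses nine tenths of the posterior, and $\Delta\to\log10$ as $\eta\to0$. Yet the forward runs look the same until about $1/\eta$ have been made.

To tell the cases apart, we can perturb a sample and make a reverse run. Under $f_i$, a perturbation that crosses the extended face produces a huge estimate. The difficulty is to draw a conclusion when nothing unusual happens, because the perturbations might simply be too small for the unknown posterior.

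### 2.2 Notation and Conventions

Throughout, $f$ is log-concave on $\mathbb R^d$ with $0<Z<\infty$. The letters $C,c$ denote positive universal constants that may change between lines. We identify densities with measures and write $\|v\|_A^2=v^\top Av$. The squared Hellinger distance is $H^2(Q,\pi)=1-\int\sqrt{Q\pi}$, and total variation satisfies $\mathrm{TV}^2\le2H^2$. A distribution is *isotropic* if it has mean zero and covariance $I$.

Let $\psi=\psi_d\ge1$ be the Kannan–Lovász–Simonovits (KLS) constant [15]. It is the least number such that every log-concave probability density $\mu$ with $\mathrm{Cov}(\mu)\preceq\sigma^2I$ satisfies

$$\int|\phi-\mathrm{median}_\mu\phi|\,d\mu\le\psi\sigma\int|\nabla\phi|\,d\mu \tag{3}$$

for all $\phi$ that are locally Lipschitz on the interior of its support. By Cheeger's inequality, (3) implies

$$\mathrm{Var}_\mu\,\phi\le4\psi^2\sigma^2\int|\nabla\phi|^2d\mu. \tag{4}$$

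Klartag [16] proved $\psi^2\le C\log(d+1)$. Any upper bound on $\psi$ may be substituted for it below. Proofs are in Sections 6 and 7.

## 3 The Window-and-Probe Framework

Inequalities (3) and (4) turn local information into global information, but they involve the covariance of the posterior. This section replaces it by the covariance of the approximation.

### 3.1 Window

Let $\mathcal S$ be the set of positive semidefinite matrices of trace one. For a fixed $\rho>0$ and $S\in\mathcal S$, put

$$E_S=\{z:z^\top Sz\le\rho^2\}.$$

By Markov's inequality, an isotropic distribution gives every $E_S$ probability at least $1-\rho^{-2}$, in any dimension.

**Lemma 1.** *Let $\mu$ be a log-concave probability density with $\mu(E_S)>0$ for all $S\in\mathcal S$. There are $S\in\mathcal S$ and a convex set $W\supseteq E_S$ such that*

$$\mathrm{Cov}\big(\mu(\cdot\,|\,W)\big)\preceq192\rho^2I,$$

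*and either $W=\mathbb R^d$ or $\mu(W)=4\mu(E_S)$.*

Apply this with $\mu=\pi$, in coordinates where $Q$ is isotropic. In the first case, the posterior is at most a constant factor wider than $Q$. In the second, $Q$ is concentrated on a set holding only a quarter of the posterior mass of $W$. Then $Q/\pi$ is far from constant on $W$, where (3) and (4) hold with known constants. The window appears only in the analysis and is never computed.

### 3.2 Probe

The simplest probe is a derivative with respect to the returned sample.

**Definition.** A valid pair is *differentiable* if there are a probability measure $\lambda$ and a positive function $R(z,\xi)$ with the following properties. The function is locally Lipschitz in $z$ on the interior of the support of $f$. A forward run produces $(z,\xi)$ with law

$$\frac{f(z)}{R(z,\xi)}\,dz\,\lambda(d\xi) \tag{5}$$

and returns the estimate $R(z,\xi)$.

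Here $\xi$ is the noise that makes a reverse run from $z$ retrace the forward run. Suppose that $Q$ has finite covariance $\Sigma$, and define

$$D=\mathbb E\,\|\nabla_z\log R(z,\xi)\|_\Sigma^2=\tfrac12\,\mathbb E\Big[\big(\nabla_z\log R(z,\xi)\cdot(z'-z'')\big)^2\Big], \tag{6}$$

where $z',z''$ come from two further independent forward runs. Thus three runs give an unbiased estimate of $D$.

**Theorem 2.** *For every log-concave posterior and every differentiable pair with finite covariance $\Sigma$,*

$$H^2(Q,\pi)\le C\psi^2D\le C'\log(d+1)\,D .$$

*If $\psi^2D\le c$, then also*

$$\mathrm{Cov}(\pi)\preceq384\,\Sigma,\qquad \|\mathbb E_Qz-\mathbb E_\pi z\|^2_{\Sigma^{-1}}\le C\psi^2D .$$

*Conversely, if $H^2(Q,\pi)\le B\,D$ holds for all such posteriors and pairs in dimension $d$, then $B\ge c\psi^2$.*

The bound contains no unknown feature of the posterior. It does not assume that $Q$ is already close to $\pi$, or that $\Delta$ is small.

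### 3.3 Examples

Write $w=f/q$ for a proposal density $q$, assumed regular enough for the definition to apply.

**Ordinary VI.** There is no $\xi$, and $D=\mathbb E_q\|\nabla\log w\|^2_{\mathrm{Cov}(q)}$. This is the affine-invariant score divergence of Cai et al. [13]. Theorem 2 shows that it controls the Hellinger error for every log-concave target and for arbitrary $q$, including normalizing flows.

**Antithetic sampling.** Suppose $q$ is symmetric under a reflection $z\mapsto\bar z$ through its mean. The coupling of [1] satisfies (5) with $R(z)=(w(z)+w(\bar z))/2$. The probe is

$$\nabla_z\log R=\frac{(\nabla w)(z)-(\nabla w)(\bar z)}{w(z)+w(\bar z)} .$$

**Importance weighting.** Let $\xi$ be the $M-1$ unselected samples. With normalized weights $\bar w_m$,

$$D=\mathbb E\sum_{m=1}^M\bar w_m^3\,\|\nabla\log w(z_m)\|^2_\Sigma .$$

If $1/b\le w/Z\le b$, then $\bar w_m\le b^2/M$ and $\Sigma\preceq b\,\mathrm{Cov}(\pi)$. Hence $D=O(M^{-2})$ whenever $\mathbb E_q|\nabla\log w|^2<\infty$. In the same setting $\Delta\sim\mathrm{Var}(w/Z)/(2M)$ [2]. The observable bound is therefore smaller than (1) by a full power of $M$.

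## 4 Certificates from Finitely Many Runs

Theorem 2 involves an expectation, and a finite sample can miss a rare event that dominates it. The theorem also excludes discontinuous operations such as resampling. This section removes both limitations by replacing the derivative with a short random walk.

### 4.1 A Generic Procedure

The inputs are an accuracy $\varepsilon\in(0,1]$, a tolerance $\delta\in(0,\kappa^2\varepsilon]$ and a step size $s\in(0,1]$. Here $\kappa$ is a sufficiently small universal constant. Set

$$n=\big\lceil\kappa^{-2}(d+\varepsilon^{-2})\big\rceil,\qquad T=2\Big\lceil\Big(\frac{\psi\delta}{\kappa^2\varepsilon s}\Big)^2\Big\rceil .$$

A *lazy* Metropolis step stays put with probability $1/2$ and otherwise makes a Metropolis step for $f$.

> **Algorithm (Certify)**
>
> 1. Make one forward run and call its estimate $r$. Call a number *typical* if it lies in $[r/2,2r]$.
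> 2. Make $n$ forward runs. Set $\hat Z=\frac1n\sum_iR_i1\{R_i\text{ typical}\}$. Let $\hat\Sigma$ be the empirical covariance of the $z_i$ with typical $R_i$. Abstain if it is undefined or singular.
> 3. Repeat $\lceil1/(\kappa\varepsilon)\rceil$ times. Make a forward run $(R,z)$. If $R$ is typical, draw $z'\sim\mathcal N(z,4s^2\hat\Sigma)$ and abstain with probability $(1-f(z')/f(z))_+$.
> 4. Repeat $\lceil\kappa/\delta\rceil$ times. Make a forward run $(R,z)$, and abstain if $R$ is not typical. Take $T$ lazy Metropolis steps from $z$, with Gaussian proposals of covariance $s^2\hat\Sigma$. Make a reverse run at the endpoint, and abstain if its value is not typical.
> 5. Return $\hat Z$.

A poor choice of $s$ can make the procedure abstain, but it does not affect soundness. To describe good choices, let $\tilde\pi$ be the isotropic affine image of $\pi$, and put

$$\Gamma=\int|\nabla\tilde\pi|,$$

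understood as total variation if $\tilde\pi$ is not smooth. Lemma 8 shows that $\Gamma\le Cd$ always.

**Theorem 3.** *For every log-concave $f$ and every valid pair, the following hold.*

1. *(Soundness.) The probability that the procedure returns a value with $|\log\hat Z-\log Z|>\varepsilon$ is at most $0.1$.*
2. *(Completeness.) If $\Delta\le\delta$ and $s\le\kappa^2\varepsilon/\Gamma$, it abstains with probability at most $0.1$.*
3. *(Cost.) It uses $O(d+\varepsilon^{-2}+\delta^{-1})$ forward runs, $O(\delta^{-1})$ reverse runs, and $O\big(\delta^{-1}+\delta\psi^2/(\varepsilon s)^2\big)$ further evaluations of $f$.*

Table 1 lists three parameter choices. A run counts as one call, whatever its internal cost.

**Table 1.** Costs up to universal factors. Soundness holds in every row for all log-concave posteriors. The first two columns only determine when an answer is guaranteed.

| Posterior | Accepted gap | Forward runs | Reverse runs | Evaluations |
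|---|---|---|---|---|
| Any log-concave | $c\varepsilon^2/(d\psi)$ | $d\psi/\varepsilon^2$ | $d\psi/\varepsilon^2$ | $d\psi/\varepsilon^2$ |
| Any log-concave | $c\varepsilon$ | $d+\varepsilon^{-2}$ | $1/\varepsilon$ | $d^2\psi^2/\varepsilon^3$ |
| Positive and smooth, with $-\nabla^2\log\pi\preceq\beta\,\mathrm{Cov}(\pi)^{-1}$ | $c\varepsilon$ | $d+\varepsilon^{-2}$ | $1/\varepsilon$ | $\beta d\psi^2/\varepsilon^3$ |

Both failure probabilities can be reduced to $\alpha$ with $O(\log(1/\alpha))$ repetitions. Abstain unless two thirds of the repetitions answer, and otherwise return their median.

A correct answer makes (1) usable, since $\Delta\le\log\hat Z+\varepsilon-\mathbb E\log R$. Comparing the law of a run with $P^{\rm MC}$ also gives

$$\mathrm{TV}(Q,\pi)\le\mathbb E(1-R/Z)_+\le\mathbb E\big(1-e^{-\varepsilon}R/\hat Z\big)_+ .$$

The last expectation is over a fresh run and has a bounded integrand, so ordinary confidence intervals apply to it.

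### 4.2 Example

In the example of Section 2.1, a single query can inspect only one of the $d$ possible extensions. This gives a lower bound.

**Theorem 4.** *Consider any procedure that makes at most $N$ calls in total to forward runs, reverse runs and $f$. Suppose it is sound in the sense of Theorem 3 with $\varepsilon=1$, and abstains with probability at most $0.1$ when $\Delta=0$. Then $N\ge0.7d$. If soundness is required for all integrable targets, no finite $N$ suffices.*

For fixed $\varepsilon$, the first row of Table 1 is therefore optimal up to the factor $\psi=O(\sqrt{\log(d+1)})$.

## 5 Conclusions

The framework of [1] shows that a tight objective gives an accurate posterior. For log-concave posteriors, we have shown that this accuracy can be checked. The main point is that the approximation's own covariance is a safe scale for testing it, even when the approximation is badly wrong.

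Theorem 2 is closest to bounds that use a Fisher divergence together with a Poincaré or strong convexity constant of the target [10, 14]. Milman [19] showed that isoperimetric constants transfer between convex domains that overlap substantially. Here $Q$ need not be log-concave, and overlap is part of the conclusion. Dehaene [12] gives computable approximations to the error of the Laplace approximation for log-concave targets, with remainders controlled by third derivatives.

Theorem 3 takes the use of reverse runs from [4, 5, 6] and removes the need for a trusted posterior sample. Its proof uses the conductance method of Lovász and Simonovits [18], a Cheeger-type rounding argument, and a smoothed density similar to that of Lovász and Vempala [17]. Restricting to convex sets to control covariance is familiar from rounding algorithms [22]. To our knowledge, the fixed-point choice of window in Lemma 1 and the resulting certificates are new.

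The results have limits. Our constants are large, and we report no experiments. We do not know the optimal dependence on $\varepsilon$, or whether the quadratic cost in the second row of Table 1 is necessary.

## 6 Proofs for the Framework (Section 3)

Besides (3) and (4), the proofs use the following published facts.

- **(F1)** Marginals of log-concave functions are log-concave. If $h((x+y)/2)\ge\sqrt{h_1(x)h_2(y)}$ for all $x,y$, then $(\int h)^2\ge\int h_1\int h_2$ (Prékopa–Leindler).
- **(F2)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$. An isotropic log-concave density $\mu$ on $\mathbb R^d$ satisfies $\mu(y)\ge e^{-Cd}\sup\mu$ for $|y|\le1/9$ [17, Section 5].
- **(F3)** For a log-concave measure, a Poincaré inequality with constant $B$ implies (3) with $C\sqrt B$ in place of $\psi\sigma$ (Buser and Ledoux; see [19]).
- **(F4)** For $N\ge Cd$ independent samples from an isotropic log-concave density, $\frac1N\sum_iz_iz_i^\top\preceq2I$ with probability at least $0.99$ [20].
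- **(F5)** Over a class of events of VC dimension $v$, the expected largest deviation between probabilities and frequencies in $n$ independent trials is at most $C\sqrt{v/n}$ [23, Section 8.3].

### 6.1 Proof of Lemma 1

Let $M(S)=\mathbb E_\mu[zz^\top\,|\,E_S]$. The boundary of $E_S$ is Lebesgue-null and $\mu$ has finite second moments, so $M$ is continuous on $\mathcal S$.

Let $\Pi$ be Euclidean projection onto the compact convex set $\mathcal S$. By Brouwer's theorem, some $S$ satisfies $S=\Pi(S+M(S))$. This means that $\mathrm{tr}\big(M(S)(S'-S)\big)\le0$ for all $S'\in\mathcal S$. Therefore

$$\lambda_{\max}(M(S))=\mathrm{tr}(M(S)S)=\mathbb E_\mu[z^\top Sz\,|\,E_S]\le\rho^2. \tag{7}$$

If $\mu(E_S)\ge1/4$, take $W=\mathbb R^d$. Otherwise, note that $t\mapsto\mu(tE_S)$ is continuous and tends to one. Take $W=tE_S$ with $t>1$ and $\mu(W)=4\mu(E_S)$. In both cases $\mu(\cdot|E_S)\le4\mu(\cdot|W)$.

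Fix a unit vector $\theta$, and let $\sigma^2$ be the variance of $\theta\cdot z$ under the log-concave measure $\mu(\cdot|W)$. By (F1) and (F2), its density is at most $1/\sigma$. Its density under $\mu(\cdot|E_S)$ is then at most $4/\sigma$. A density bounded by $b$ has variance at least $1/(12b^2)$. Together with (7), this gives $\sigma^2/192\le\rho^2$. ∎

### 6.2 Proof of Theorem 2

By (5), $Q\ll\pi$, so $\Sigma$ is nonsingular. All statements are affine invariant, so assume $Q$ is isotropic.

Take $\rho^2=2$. Then $Q(E_S)\ge1/2$, and hence $\pi(E_S)>0$, for every $S$. Let $E=E_S$ and $W$ be given by Lemma 1. Define

$$F(z,\xi)=\sqrt{Z/R(z,\xi)},\qquad \phi(z)=\|F(z,\cdot)\|_{L^2(\lambda)}.$$

By (5), $\phi^2=Q/\pi$ and $\iint|\nabla_zF|^2\,d\pi\,d\lambda=D/4$.

Let $\bar F(\xi)$ be the mean of $F(\cdot,\xi)$ under $\pi(\cdot|W)$, and put $k=\|\bar F\|_{L^2(\lambda)}$. Apply the triangle inequality in $L^2(\lambda)$, and then (4) for each $\xi$ with $\sigma^2=384$. This gives

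$$\gamma^2:=\int_W(\phi-k)^2d\pi\le\int\!\!\int_W(F-\bar F)^2\,d\pi\,d\lambda\le384\,\psi^2D. \tag{8}$$

**The second alternative forces $\gamma>1/8$.** Suppose $\pi(W)=4\pi(E)$. The triangle inequality in $L^2(\pi)$, used first on $W$ and then on $E$, gives

$$k\sqrt{\pi(W)}\le1+\gamma,\qquad \frac1{\sqrt2}\le\sqrt{Q(E)}\le k\sqrt{\pi(E)}+\gamma\le\frac{1+3\gamma}{2}.$$

Hence $\gamma\ge(\sqrt2-1)/3>1/8$.

**The Hellinger bound.** If $\gamma>1/8$, then $H^2\le1\le64\gamma^2$. If $\gamma\le1/8$, then $W=\mathbb R^d$. In that case $\mathrm{Cov}(\pi)\preceq384I$ and

$$H^2\le1-\Big(\int\phi\,d\pi\Big)^2=\mathrm{Var}_\pi\phi\le\gamma^2 .$$

With (8), this proves the Hellinger and covariance claims.

**The means.** Assume $\gamma\le1/8$ and fix a unit vector $\theta$. Let $m$ be the difference of the means of $\theta\cdot z$ under $Q$ and $\pi$, and let $t$ be their midpoint. By Cauchy–Schwarz,

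$$m^2=\Big(\int(\theta\cdot z-t)(\sqrt Q+\sqrt\pi)(\sqrt Q-\sqrt\pi)\Big)^2\le4H^2\Big(385+\frac{m^2}2\Big).$$

Since $H^2\le1/64$, we obtain $m^2\le CH^2$.

**The converse.** Let $\pi$ be isotropic and let $h$ be bounded and Lipschitz, with $\mathbb E_\pi h=0$. Use ordinary VI with $q=(1+th)\pi$. As $t\to0$,

$$H^2=\tfrac{t^2}8\mathrm{Var}_\pi h+o(t^2),\qquad D=t^2\,\mathbb E_\pi|\nabla h|^2+o(t^2).$$

Thus every isotropic log-concave density has Poincaré constant at most $8B$. By (F3) and a linear change of variables, $\psi^2\le CB$. ∎

## 7 Proofs for Finite-Sample Certificates (Section 4)

### 7.1 Four Lemmas

Let $\zeta\sim\mathcal N(0,I)$. Let $P$ be the lazy Metropolis kernel for $f$ with proposal $x+s\zeta$. It is self-adjoint for $\langle a,b\rangle=\int abf$, and its spectrum lies in $[0,1]$. The flow out of a set $A$ is

$$\Phi(A)=\int_Af(x)P(x,A^c)\,dx=\frac12\int_A\!\int_{A^c}\min\{f(x),f(y)\}\,\mathcal N(y;x,s^2I)\,dy\,dx .$$

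The first lemma turns a small escape probability over $T$ steps into a set with a much smaller one-step flow.

**Lemma 5.** *Let $a:\mathbb R^d\to[0,1]$, let $T\ge2$ be even, and put $J=\langle a,P^T(1-a)\rangle$. There is a set $A$ with*

$$\int|a-1_A|f\le5J,\qquad\Phi(A)\le24J/\sqrt T .$$

*Proof.* Put $G=\int af$ and $b=P^{T/2}a$. Then $0\le b\le1$, $\int bf=G$, and

$$\int b(1-b)f=G-\langle a,P^Ta\rangle=J .$$

We have $|a-b|\le a+b-2ab$ and $\langle a,b\rangle\ge\langle a,P^Ta\rangle$. Hence $\int|a-b|f\le2J$.

For $t\in[1/3,2/3]$, the set $A_t=\{b>t\}$ satisfies $|b-1_{A_t}|\le3b(1-b)$. So every such $A_t$ satisfies the first claim.

Let $m(dx,dy)=f(x)\,dx\,P(x,dy)$, a symmetric measure. Since $u^T(1-u)\le(1-u^T)/T$ on $[0,1]$ and $\langle a,a\rangle\le G$,

$$\iint(b(x)-b(y))^2dm=2\langle a,P^T(I-P)a\rangle\le2J/T .$$

Let $\tilde b$ be $b$ clipped to $[1/3,2/3]$. If $b(x)\notin[1/6,5/6]$ and $\tilde b(x)\ne\tilde b(y)$, then $|b(x)-b(y)|\ge1/6$. Therefore

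$$|\tilde b(x)-\tilde b(y)|\le|b(x)-b(y)|\,1\{b(x)\in[\tfrac16,\tfrac56]\}+6(b(x)-b(y))^2 .$$

The set $\{b\in[1/6,5/6]\}$ has $f$-mass at most $8J$. By Cauchy–Schwarz,

$$\int_{1/3}^{2/3}\Phi(A_t)\,dt=\frac12\iint|\tilde b(x)-\tilde b(y)|\,dm\le\frac12\Big(\frac{4J}{\sqrt T}+\frac{12J}T\Big)\le\frac{8J}{\sqrt T}.$$

Some $t$ therefore satisfies the second claim. ∎

A random walk does not move freely near walls and corners of $f$. We remove these by passing to the lower quantile

$$f_s(x)=\max\{t\ge0:\ \mathbb P(f(x+s\zeta)\ge t)\ge0.9\}.$$

Part (b) of the next lemma bounds all the mass removed in this way, including mass in regions that are never visited.

**Lemma 6.**

*(a) The function $f_s$ is log-concave, and $f_{2s}\le f_s\le f$.*

*(b) $Z\int f_{2s}\le(\int f_s)^2$.*

*(c) $f(x)-f_{2s}(x)\le10\,\mathbb E\big(f(x)-f(x+2s\zeta)\big)_+$.*

*Proof.* By (F1), $(x,\tau)\mapsto\mathbb P(f(x+s\zeta)\ge e^\tau)$ is log-concave. Its superlevel set at $0.9$ is convex and is the hypograph of $\log f_s$. So $f_s$ is log-concave.

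If $t>f(x)$, the convex set $\{f\ge t\}$ lies in a half-space whose boundary passes through $x$. Its probability is at most $1/2$, so $f_s\le f$.

Log-concavity gives $f(\frac{x+y}2+s\zeta)\ge\sqrt{f(x)f(y+2s\zeta)}$. Hence

$$f_s\big(\tfrac{x+y}2\big)\ge\sqrt{f(x)f_{2s}(y)} .$$

Taking $y=x$ completes (a), and (F1) gives (b). For (c), the definition implies that $f(x+2s\zeta)\le f_{2s}(x)$ with probability at least $0.1$. ∎

**Lemma 7.** *Let $W$ be convex, and suppose that the normalization of $f_s1_W$ has covariance at most $\sigma^2I$. Then for every measurable $A$,*

$$\min\{f_s(W\cap A),\,f_s(W\setminus A)\}\le27\,(1+\psi\sigma/s)\,\Phi(A).$$

*Proof.* Let $u(x)=\mathbb P(x+s\zeta\in A)$. This function is smooth, with $|\nabla u|\le1/(s\sqrt{2\pi})$. Put

$$B=\{x\in A:u(x)\le3/4\}\cup\{x\notin A:u(x)\ge1/4\}.$$

From $x\in B$, with probability at least $0.25-0.1$, the proposal $y$ lies on the other side of $A$ and has $f(y)\ge f_s(x)$. Also $f(x)\ge f_s(x)$. Integrating over the two parts of $B$ gives $0.15\,f_s(B)\le4\Phi(A)$. So $f_s(B)\le27\Phi(A)$.

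Let $\phi$ be $2u-1/2$ clipped to $[0,1]$. It is $(1/s)$-Lipschitz. Outside $B$ we have $\phi=1_A$ and $\nabla\phi=0$. By (3), for some $k\in[0,1]$,

$$\int_W|1_A-k|f_s\le f_s(B)+\psi\sigma\int_W|\nabla\phi|f_s\le(1+\psi\sigma/s)f_s(B).$$

The left side is a convex combination of the two masses in the statement. ∎

**Lemma 8.** *Always $\Gamma\le Cd$. If $\pi$ is positive and smooth with $-\nabla^2\log\pi\preceq\beta\,\mathrm{Cov}(\pi)^{-1}$, then $\Gamma\le\sqrt{\beta d}$.*

*Proof.* First let $\tilde\pi=e^{-V}$ be positive and smooth, so that $\Gamma=\mathbb E|\nabla V|$. Where $\nabla V(x)\ne0$, put $y=\nabla V(x)/(9|\nabla V(x)|)$. Convexity and (F2) give

$$|\nabla V(x)|/9\le V(y)-V(x)+x\cdot\nabla V(x)\le Cd+x\cdot\nabla V(x).$$

Integration by parts gives $\mathbb E[x\cdot\nabla V]=d$, so $\Gamma\le Cd$.

In general, convolve with a small Gaussian and rescale to isotropic position. These densities converge in $L^1$, and total variation is lower semicontinuous. For the second claim, $\Gamma^2\le\mathbb E|\nabla V|^2=\mathbb E\,\mathrm{tr}\nabla^2V\le\beta d$. ∎

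### 7.2 Proof of Theorem 3

The cost follows from the description of the procedure. Below, the constants $C$ do not depend on $\kappa$.

Condition on $r$, and define

$$a(z)=\mathbb P(R^{\leftarrow}(z)\text{ is typical}),\qquad G=\int af\le Z .$$

Let $\nu(B)=\mathbb P(R\text{ is typical},\,z\in B)$ for a forward run. By (2),

$$G=\mathbb E[R\,1\{R\text{ typical}\}],\qquad \frac{af}{2r}\le\nu\le\frac{2af}{r}. \tag{9}$$

#### Soundness

**What the sample establishes.** The summands of $\hat Z$ lie in $[0,2r]$. By Chebyshev's inequality, with probability at least $0.99$,

$$|\hat Z-G|\le10\kappa\varepsilon r. \tag{10}$$

The events $\{R\text{ typical},\ |\theta\cdot z-b|>t\}$ form a class of VC dimension $O(d)$. By (F5), for small $\kappa$, all their probabilities are within $1/900$ of their frequencies with probability at least $0.99$.

Now condition on step 2, and suppose it did not abstain. Change coordinates so that the typical samples have empirical mean zero and covariance $I$, absorbing the Jacobian into $f$. Chebyshev's inequality for the sample then gives

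$$\nu(|\theta\cdot z|>30|\theta|)\le2/900\qquad\text{for all }\theta. \tag{11}$$

Let $p_3$ and $p_4$ be the probabilities of abstaining in one round of steps 3 and 4. If $p_3>5\kappa\varepsilon$ or $p_4>5\delta/\kappa$, the procedure answers with probability at most $e^{-5}$.

It therefore suffices to prove $|\log\hat Z-\log Z|\le\varepsilon$ assuming (10), (11) and

$$p_3\le5\kappa\varepsilon,\qquad p_4\le5\delta/\kappa\le5\kappa\varepsilon. \tag{12}$$

**Consequences of the probes.** Step 4 abstains on an atypical forward run, so $\nu(\mathbb R^d)\ge1/2$. By (9), $G\ge r/4$.

Put $J=\langle a,P^T(1-a)\rangle$. By (9), $p_4\ge J/(2r)$. Hence $J\le40G\delta/\kappa$. By Lemma 5 and the choice of $T$, there is a set $A$ with

$$\int|a-1_A|f\le C\kappa\varepsilon G,\qquad\Phi(A)\le C\kappa\varepsilon G\,s/\psi. \tag{13}$$

Similarly, Lemma 6(c) and (9) give

$$\int a(f-f_{2s})\le20r\,p_3\le C\kappa\varepsilon G. \tag{14}$$

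**Every ellipsoid holds much of the observed mass.** Take $\rho=90$ and $S\in\mathcal S$, and let $\theta\sim\mathcal N(0,S)$. If $z\notin E_S$, then $|\theta\cdot z|>60$ with probability at least $1/2$. Also $|\theta|>2$ with probability at most $1/4$. So $|\theta\cdot z|>30|\theta|$ with probability at least $1/4$.

Averaging (11) over $\theta$ gives $\nu(E_S^c)\le8/900$. By (9), $\int_{E_S^c}af\le G/10$. Combining this with (13), (14) and Lemma 6(a), for small $\kappa$,

$$f_s(A\cap E_S)\ge G-\frac G{10}-C\kappa\varepsilon G\ge\frac G2\qquad\text{for every }S\in\mathcal S. \tag{15}$$

**The window is the whole space.** Apply Lemma 1 to the normalization of $f_s$, obtaining $S$ and $W$. Lemma 7 applies with a universal $\sigma$. Since $s\le1\le\psi$, (13) gives

$$\min\{f_s(W\cap A),\,f_s(W\setminus A)\}\le C\kappa\varepsilon G .$$

By (15), the first mass is at least $G/2$. For small $\kappa$, the bound must therefore hold for the second. Hence

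$$f_s(W)\le f(A)+C\kappa\varepsilon G\le(1+C\kappa\varepsilon)G<2G. \tag{16}$$

The second alternative of Lemma 1 would give $f_s(W)=4f_s(E_S)\ge2G$. So $W=\mathbb R^d$, and (16) bounds $\int f_s$.

**Conclusion.** By (14), $\int f_{2s}\ge(1-C\kappa\varepsilon)G$. Lemma 6(b) now gives

$$G\le Z\le\frac{(1+C\kappa\varepsilon)^2}{1-C\kappa\varepsilon}\,G .$$

By (10), $|\hat Z-G|\le40\kappa\varepsilon G$. Thus $|\log\hat Z-\log Z|\le C\kappa\varepsilon\le\varepsilon$.

#### Completeness

We have $\Delta=\mathbb E[R/Z-1-\log(R/Z)]$. Also $y-1-\log y\ge c\max(1,y)$ for $y\notin[0.9,1.1]$. Therefore $\Delta\le\delta$ implies

$$\mathbb E\big[\max(1,R/Z)\,1\{|R/Z-1|>0.1\}\big]\le C\delta .$$

Except with probability $C\delta$, we have $r/Z\in[0.9,1.1]$. On this event every number in $[0.9Z,1.1Z]$ is typical, so

$$\nu(\mathbb R^d)\ge1-C\delta,\qquad Z-G\le C\delta Z,\qquad\nu\le3\pi. \tag{17}$$

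Use coordinates in which $\pi$ is isotropic.

**Step 2.** Except with probability $C\delta$, at least $n/2>d$ runs are typical. Their samples have a density, so $\hat\Sigma$ is nonsingular almost surely.

Given their number, these samples are independent with density at most $6\pi$. They can therefore be generated by rejection sampling from $\pi$, with acceptance rate $1/6$. With probability at least $0.99$, this takes at most $600n$ proposals. Apply (F4) to the first $600n$ proposals. Except with total probability $0.02+C\delta$, we obtain $\hat\Sigma\preceq CI$.

**Step 3.** Let $v\sim\mathcal N(0,4s^2\hat\Sigma)$. By (17),

$$p_3\le3\,\mathbb E\!\int|\pi(x)-\pi(x+v)|\,dx\le3\,\mathbb E\!\int|v\cdot\nabla\pi|\le Cs\Gamma\le C\kappa^2\varepsilon .$$

So step 3 abstains with probability at most $C\kappa$.

**Step 4.** The Metropolis kernel preserves $\pi$. By (17),

$$p_4\le C\delta+3\int(1-a)\,d\pi=C\delta+3(Z-G)/Z\le C\delta .$$

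So step 4 also abstains with probability at most $C\kappa$.

The total probability of abstaining is at most $0.02+C\kappa\le0.1$. ∎

### 7.3 Proof of Theorem 4

Use the pairs of Section 2.1. Let a reverse run outside the support return a fixed symbol. For $f_0$ the gap is zero, so the procedure returns a value in $[e^{-1},e]$ with probability at least $0.8$.

The sets $B_i=\{f_i\ne f_0\}$, for $i=1,\dots,d$, are disjoint. Hence for some $i$, the probability under $f_0$ of ever querying a point of $B_i$ is at most $N/d$.

Until such a query occurs, evaluations of $f_0$ and $f_i$ agree. Each forward or reverse run can also be coupled to agree, except with probability $\eta$. Under $f_i$, the procedure therefore returns a value in $[e^{-1},e]$ with probability at least

$$0.8-N/d-N\eta .$$

Any such value is wrong, because $Z=10>e^2$. Soundness bounds this probability by $0.1$. Letting $\eta\to0$ gives $N\ge0.7d$.

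Without log-concavity, take $f_i=f_0+1_{B_i}$ for any number $k$ of disjoint sets $B_i$ of volume $9$ outside the cube. The same argument gives $N\ge0.7k$ for every $k$. ∎
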